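# SECOND ORDER SAMPLE COMPLEXITY OF LEAST SQUARES ESTIMATION IN INDEPENDENT SUB-GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many samples the least squares estimator needs to reach $L^\infty$ accuracy $r$ with outage probability $\varepsilon$. The mixing matrix is fixed, with bounded entries and a lower bound on its smallest singular value, and the noise is independent and sub-Gaussian. We prove that the Gaussian union bound sample size, of order $r^{-2}$, suffices after a correction of order $1+r^{-1}$, provided the number of samples also exceeds a constant multiple of the dimension $p$. The correction depends on neither $p$ nor $\varepsilon$. The coefficient of $r^{-1}$ is asymptotically optimal as $r\to0$ when $\varepsilon=o(r)$, $\log(p/\varepsilon)=o(1/r)$, the dimension is negligible relative to the sample size, and the bound on the entries exceeds its least possible value. We also give a bound with no condition on the dimension.

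**Index Terms**— Least squares; sub-Gaussian noise; sample complexity; continuity correction; large deviations; confidence boxes

## 1. INTRODUCTION

Least squares is the usual estimator in channel estimation, localization and imaging, where the noise law is often unknown. A designer then needs a sample size that is safe for a whole class of noise laws. Krikheli and Leshem [1] posed this problem for the $L^\infty$ error under sub-Gaussian noise, and treated further models in [2]. Bounds in Euclidean norms for random designs appear in [3, 4].

The main theorem of [1] states a sample size of order $r^{-2}\sqrt{\log(1/\varepsilon)}$. This cannot hold for all $\varepsilon$, since averaging Gaussian samples already requires order $r^{-2}\log(1/\varepsilon)$. The best bound we know that is valid under exactly those assumptions is the Chernoff inequality [5, Corollary 1.7] applied to each coordinate. Its exponent is correct, but it misses a polynomial factor in the probability.

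Such factors have been studied extensively for scalar sums. For a fixed i.i.d. law, the factor and its lattice correction are classical [6, 7]. Uniform inequalities are known for bounded variables [8, 9] and for random signs [10, 11]. The closest results are those of Fan, Grama and Liu [12, 13]. Under one-sided boundedness or Bernstein's condition, they recover the Gaussian factor at $t$ standard deviations with relative error $O((1+t)/\sqrt N)$, without identifying the best constant. Chernozhukov and Chetverikov [14] give two-sided Gaussian approximations for boxes. For bounded summands their relative error is $O(\log^{3/2}(Np/\varepsilon)/\sqrt N)$, which is too large to resolve the term found here.

We remove the loss in the Chernoff bound and, in the range stated in the abstract, determine the next term of the sample size with its constant. Two facts make this possible. First, a variable whose variance nearly equals its sub-Gaussian bound $R^2$ cannot be concentrated near a lattice of span appreciably larger than $2R$. Second, every row of the pseudoinverse has enough small entries to smooth the error, even if it also has large ones. We combine these facts with Cramér's exponential tilting and a majorant of Graham and Vaaler [15]. The use of band-limited majorants for sharp normal approximation goes back to Esseen and to Prawitz [16].

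Section 2 sets up the problem. Section 3 states and proves the main theorem. Section 4 treats arbitrary dimension and random mixing matrices. Section 5 gives a numerical illustration, and Section 6 concludes.

## 2. PROBLEM FORMULATION

We observe $\mathbf X=\mathbf A\theta_0+\mathbf V$, where $\mathbf A=(a_{ni})\in\mathbb R^{N\times p}$ is fixed and $\mathbf V=(v_1,\dots,v_N)^T$. The estimator is $\hat\theta^N=(\mathbf A^T\mathbf A)^{-1}\mathbf A^T\mathbf X$. We seek conditions on $N$ under which

$$P\big(\|\hat\theta^N-\theta_0\|_\infty>r\big)<\varepsilon. \tag{1}$$

The assumptions are those of [1], except that no upper bound on $\lambda_{\min}$ is needed.

- **A1:** $Ev_n=0$ for all $n$.
- **A2:** $\mathbf A$ has rank $p$.
- **A3:** $|a_{ni}|\le\alpha$ for all $n,i$.
- **A4:** $\lambda_{\min}(\mathbf A^T\mathbf A)\ge\mu_1N$, where $\mu_1>0$.
- **A5:** The $v_n$ are independent, and $Ee^{sv_n}\le e^{s^2R^2/2}$ for all real $s$.

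The noise need not be symmetric or identically distributed.

**Definition 2.1.** We use the following notation.

1. $\varphi$ and $Q$ are the standard normal density and upper tail. We put $H=\varphi/Q$ and $k(y)=H(y)/y$.
2. For $0<\varepsilon\le1/2$, the number $z>1/2$ solves $2pQ(z)=\varepsilon$.
3. The normalized parameters are
$$\kappa=\frac{\alpha^2}{\mu_1}\ge1,\qquad \rho=\frac{\alpha r}{R},\qquad \nu=\frac N\kappa,\qquad t=\frac{r\sqrt{\mu_1N}}{R}=\rho\sqrt\nu.$$
4. $\mathcal S$ is the class of variables $\xi$ with $Ee^{s\xi}\le e^{s^2/2}$ for all real $s$. They are centered, and their moments of each fixed order are uniformly bounded.
5. The positive constants $C,c$ and those in $O(\cdot)$ are absolute and may change between lines.

Since $1/k(y)=\int_0^\infty e^{-v-v^2/(2y^2)}dv$, the function $k$ is decreasing, and $1<k\le C$ on $[1/2,\infty)$. Also $H=-(\log Q)'$ is increasing. Hence, for $0<y\le y'$,

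$$e^{-H(y')(y'-y)}\le\frac{Q(y')}{Q(y)}\le e^{-k(y')(y'^2-y^2)/2}. \tag{2}$$

## 3. MAIN RESULT

The main theorem gives a sufficient sample size and a converse. Both are measured from the Gaussian union bound value

$$N_G=\frac{R^2z^2}{\mu_1r^2}.$$

**Theorem 3.1 (Main theorem).** *There are absolute constants $C_1,c_1>0$ such that the following holds for all $p\ge1$, $r>0$, $0<\varepsilon\le1/2$ and $0<\eta\le1$.*

*(a) Put $B=C_1\kappa^2\eta^{-8}$. Under A1–A5, inequality (1) holds for every $N>N(r,\varepsilon)=\max\{N_1,N_2\}$, where*

$$N_1=B\kappa p,\qquad N_2=\frac{R^2z^2}{\mu_1r^2}+(2+\eta)\frac{\alpha R}{\mu_1r}+B\kappa. \tag{3}$$

*(b) Suppose that $\kappa>1$ and $\rho\le c_1\min\{\eta,\kappa-1\}$, and that either $p=1$ or $\varepsilon\le c_1\eta\rho$. Put $L=2$ if $z^2\rho\le c_1\eta$, and $L=\sqrt3$ otherwise. For every integer $N\ge4\kappa p$ with*

$$N_G\le N\le N_G+(L-\eta)\frac{\alpha R}{\mu_1r}, \tag{4}$$

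*there is a model satisfying A1–A5, with bounded i.i.d. noise, whose outage probability exceeds $\varepsilon$.*

### 3.1. Discussion

Let $N^*$ be the least threshold beyond which (1) holds for all models satisfying A1–A5. Fix $\alpha,\mu_1,R$ with $\kappa>1$. Let $r\to0$ with $p=o(N_G)$, and with $p=1$ or $\varepsilon=o(r)$. If $\log(p/\varepsilon)=o(1/r)$, the theorem gives

$$N^*=\frac{R^2z^2}{\mu_1r^2}+(2+o(1))\frac{\alpha R}{\mu_1r}. \tag{5}$$

Without the condition on $\log(p/\varepsilon)$, the second coefficient lies between $\sqrt3-o(1)$ and $2+o(1)$, however small $\varepsilon$ is.

The Chernoff sample size is

$$\frac{2R^2}{\mu_1r^2}\log\frac{2p}\varepsilon=N_G+\frac{R^2}{\mu_1r^2}\log\big(2\pi H(z)^2\big).$$

Its excess over $N_G$ grows like $r^{-2}\log\log(p/\varepsilon)$. For small $r$ the excess of $N_2$ has order $r^{-1}$, uniformly in $p$ and $\varepsilon$.

The second term of (5) corresponds to enlarging the Gaussian radius $Rz/\sqrt{\mu_1N}$ by $\alpha R/(\mu_1N)$. For an average of random signs, this is the usual continuity correction. Thus, asymptotically, the same correction covers every noise law and mixing matrix allowed in part (a).

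We do not compute the absolute constants. We also make no optimality claim for fixed $\varepsilon$ and $p>1$, where the union bound defining $z$ has a loss of its own.

### 3.2. A concentration result for weighted sums

In this subsection $S=\sum_nu_n\xi_n$, where the $\xi_n\in\mathcal S$ are independent and $\sum_nu_n^2=1$. Changing signs, we take $u_n\ge0$. We fix $\tau\ge1/2$ and put $h=\max_nu_n$ and $x=\tau h$. We suppose that $h_0,\beta>0$ satisfy

$$\sum_{u_n\le h_0}u_n^2\ge\beta. \tag{6}$$

**Lemma 3.2.** *For $0<\eta\le1$,*

$$P(S\ge\tau)\le Q(\tau)\exp\Big((1+\eta)H(\tau)h_0+\frac{Cx^2}{\beta^2\eta^4}\Big).$$

The linear term involves only $h_0$. The largest weight enters quadratically, which will let us absorb it in Section 3.3. The proof needs some preparation and two auxiliary lemmas.

**The deficit.** For $\xi\in\mathcal S$ let $M(\zeta)=Ee^{\zeta\xi}$. For complex $|\zeta|\le1/2$,

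$$|M(\zeta)-1|\le2\big(E\cosh(|\zeta|\xi)-1\big)<0.27.$$

So the formula $\log M(\zeta)=\zeta^2(\tfrac12-\delta(\zeta))$ defines an analytic function $\delta$ on this disc. It is nonnegative at real points, and $|\delta|\le2$ by the maximum principle. Its first four derivatives are therefore bounded by $C$ on $|\zeta|\le1/4$.

Let $0\le y\le1/8$. Taking $a=\pm\sqrt{\delta(y)}/16$ in $0\le\delta(y+a)\le\delta(y)+a\delta'(y)+Ca^2$ gives Glaeser's inequality $|\delta'(y)|\le C\sqrt{\delta(y)}$. This also holds at a zero of $\delta$, which is a minimum. Hence

$$|\delta(\zeta)-\delta(y)|\le C\big(\sqrt{\delta(y)}\,|\zeta-y|+|\zeta-y|^2\big),\qquad|\zeta|\le\tfrac14. \tag{7}$$

For $|s|\le1/8$, we have $(\log M)''=1-2\delta(y)+O(y+|s|)$ on the segment from $y$ to $y+is$. By Taylor's formula there is an absolute $s_0\in(0,1/8]$ such that

$$|M(y+is)|\le M(y)\,e^{-(3/4-2\delta(y))s^2/2},\qquad 0\le y\le s_0,\quad|s|\le s_0. \tag{8}$$

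**The tilted transform.** Let $M_n,\delta_n$ correspond to $\xi_n$, and define

$$F(s)=e^{\tau^2/2}Ee^{(\tau+is)(S-\tau)}=e^{-\tau^2/2-is\tau}\prod_nM_n\big(u_n(\tau+is)\big).$$

When $x\le s_0$, put $\Delta=\sum_nu_n^2\delta_n(\tau u_n)$, so that $F(0)=e^{-\tau^2\Delta}$. For $|s|\le s_0/h$ we then have

$$F(s)=e^{-s^2/2-(\tau+is)^2\Delta-\Psi(s)},\qquad|\Psi(s)|\le C(1+s^4)\big(x\tau\sqrt\Delta+x^2\big). \tag{9}$$

Indeed, $\Psi(s)=(\tau+is)^2\sum_nu_n^2[\delta_n(u_n(\tau+is))-\delta_n(u_n\tau)]$. By (7) and Cauchy–Schwarz, its modulus is at most $C(\tau^2+s^2)(\sqrt\Delta\,h|s|+h^2s^2)$.

**Smoothing.** Graham and Vaaler [15] proved that, for each $\lambda>0$, the function $e^{-\lambda y}1_{\{y\ge0\}}$ has a continuous integrable majorant with integral $1/(1-e^{-\lambda})$ and Fourier transform supported in $[-2\pi,2\pi]$. Here $\hat f(s)=\int f(y)e^{-isy}dy$.

Given $T>0$, let $\ell=2\pi/T$. Rescaling gives a majorant of $f(y)=e^{-\tau y}1_{\{y\ge0\}}$ whose transform $K$ is supported in $[-T,T]$. The transforms differ by at most the $L^1$ distance between the functions, so

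$$\Big|K(s)-\frac1{\tau+is}\Big|\le b_T:=\frac{\ell}{1-e^{-\tau\ell}}-\frac1\tau\le\min\Big\{\ell,\ \frac\ell2+\frac{\tau\ell^2}{12}\Big\}. \tag{10}$$

Write $1_{\{S\ge\tau+v\}}=e^{\tau(S-\tau-v)}f(S-\tau-v)$ and replace $f$ by its majorant. Fourier inversion gives

$$e^{\tau^2/2}P(S\ge\tau+v)\le\frac{e^{-\tau v}}{2\pi}\int_{-T}^TK(s)e^{-isv}F(s)\,ds. \tag{11}$$

**Lemma 3.3.** *For $v\ge0$,*

$$P(S\ge\tau+v)\le C\beta^{-1/2}e^{3\tau^2h_0^2}e^{-\tau v}Q(\tau).$$

*Proof.* Let $y_0=\tau h_0$ and $a=ce^{-2y_0^2}$, with $c$ small. We claim that every $\xi\in\mathcal S$ satisfies

$$|M(y+is)|\le e^{y^2/2-as^2},\qquad0<y\le y_0,\quad|s|\le ay. \tag{12}$$

If $\log M(y)\le y^2/4$, this follows from $as^2\le y^2/4$.

Otherwise consider the tilted law $dP_y=e^{y\xi}dP/M(y)$. By convexity of $\log M$, its mean $m$ is at least $y/4$. Under $P_y$, the ratio $dP/dP_y$ has covariance $-m$ with $\xi$, and its variance is $M(y)M(-y)-1\le y^2e^{y^2}$. Cauchy–Schwarz, as in the Hammersley–Chapman–Robbins bound, shows that the tilted variance $V$ is at least $e^{-y^2}/16$.

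Also $E_y\xi^4\le(E\xi^8)^{1/2}M(2y)^{1/2}\le Ce^{y^2}$. With $\xi'$ an independent copy under $P_y$,

$$\Big|\frac{M(y+is)}{M(y)}\Big|^2=E_y\cos\big(s(\xi-\xi')\big)\le1-Vs^2+Ce^{y^2}s^4\le1-\frac{Vs^2}2,$$

because $s^2\le c^2e^{-2y^2}$. Since $V/4\ge a$, this proves (12).

By (6) and (12), $|F(s)|\le e^{-a\beta s^2}$ for $|s|\le T:=a\tau$. By (10), $|K|\le C/(a\tau)$. The right side of (11) is thus at most $Ce^{-\tau v}a^{-3/2}\beta^{-1/2}/\tau$. Finally, $e^{-\tau^2/2}/\tau\le CQ(\tau)$. □

The next lemma is the source of the constant 2 in (3).

**Lemma 3.4.** *Let $c_0$ be a sufficiently small absolute constant, let $0<\eta\le1$, and put $\gamma=c_0\eta^2$. If $\xi\in\mathcal S$, $0\le y\le\gamma$ and $\delta(y)\le\gamma$, then*

$$|M(y+is)|\le M(y)e^{-\gamma s^2}\qquad\text{for }|s|\le\frac\pi{1+\eta}.$$

*Proof.* For $|s|\le s_0$ use (8). By conjugation it remains to rule out a failure at some $s\in[s_0,\pi/(1+\eta)]$. Suppose there is one. Since $M(y)\ge1$ and $|M'|\le C$ on $|\operatorname{Re}\zeta|\le1$, we get $|M(is)|\ge1-C\gamma$.

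Choose $x_0$ with $E\cos(s(\xi-x_0))=|M(is)|$. Put $a=\pi/s\in[1+\eta,\pi/s_0]$, and let $Y$ be a point of $x_0+2a\mathbb Z$ nearest to $\xi$. Then $|\xi-Y|\le C$. The inequality $1-\cos w\ge2w^2/\pi^2$ on $[-\pi,\pi]$ gives $E(\xi-Y)^2\le C\gamma$. So the first four moments of $Y$ and $\xi$ differ by $O(\sqrt\gamma)$.

By (7), $\delta(0)\le C\gamma$, and therefore $|\delta'(0)|\le C\sqrt\gamma$. Expanding $\delta(w)+\delta(-w)\ge0$ at $w=\gamma^{1/4}$ gives $\delta''(0)\ge-C\sqrt\gamma$. The second, third and fourth cumulants of $\xi$ are $1-2\delta(0)$, $-6\delta'(0)$ and $-12\delta''(0)$. Thus, up to errors $O(\sqrt\gamma)$,

$$EY=0,\qquad EY^2=1,\qquad EY^3=0,\qquad EY^4\le3.$$

Let $b-a\le0\le b+a$ be consecutive lattice points. Then $Z=(Y-b)^2-a^2$ is nonnegative. Put $\omega=1+b^2-a^2\le1$. Again up to errors $O(\sqrt\gamma)$,

$$EZ=\omega,\qquad E(YZ)=-2b,\qquad E(Y^2Z)\le2+\omega.$$

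In particular $\omega\ge-C\sqrt\gamma$. From $(E(YZ))^2\le EZ\cdot E(Y^2Z)$ we obtain $4b^2\le\omega(2+\omega)+C\sqrt\gamma$. Substituting $b^2=\omega+a^2-1$ gives

$$8\eta\le4(a^2-1)\le\omega(\omega-2)+C\sqrt\gamma\le C\sqrt{c_0}\,\eta.$$

This is impossible for small $c_0$. □

*Proof of Lemma 3.2.* We may assume $h_0\le h$. Take $\gamma=c_0\eta^2\le s_0$ as in Lemma 3.4, and put $\lambda=\beta\gamma/2$.

If $x>\gamma$, apply Lemma 3.3 with $(h,1)$ in place of $(h_0,\beta)$. It gives $P(S\ge\tau)/Q(\tau)\le Ce^{3x^2}\le e^{Cx^2/\gamma^2}$, which suffices. From now on $x\le\gamma$, and so $h\le2x\le2\gamma$.

*Case 1: $\Delta>1/8$.* We show that $P(S\ge\tau)\le Q(\tau)$. Markov's inequality gives $P(S\ge\tau)\le e^{-\tau^2/2-\tau^2/8}$, which suffices when $\tau$ exceeds an absolute $\tau_0$.

Let $\tau\le\tau_0$. By (7), $\operatorname{Var}S\le3/4+C\gamma\le0.81$. If $\operatorname{Var}S\le Q(\tau_0)/4$, Chebyshev's inequality suffices. Otherwise the Berry–Esseen theorem gives $P(S\ge\tau)\le Q(\tau/0.9)+Ch$. For small $c_0$ this is at most $Q(\tau)$ throughout $[1/2,\tau_0]$.

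*Case 2: $\Delta\le1/8$.* Put $\sigma^2=1-2\Delta$. The transform $F$ of a $N(0,\sigma^2)$ variable is $F_*(s)=e^{-s^2/2-(\tau+is)^2\Delta}$. Its modulus is $e^{-\tau^2\Delta-\sigma^2s^2/2}$, and Plancherel's formula gives

$$e^{\tau^2/2}Q(\tau/\sigma)=\frac1{2\pi}\int_{\mathbb R}\frac{F_*(s)}{\tau+is}\,ds. \tag{13}$$

For $T\ge s_0/h$ define

$$I_T=e^{\tau^2\Delta}\int_{s_0/h<|s|\le T}|F(s)|\,ds.$$

By (8), $|F(s)|\le e^{-\tau^2\Delta-s^2/4}$ for $|s|\le s_0/h$. On that range use (9) and $|e^a-e^b|\le|a-b|\max\{|e^a|,|e^b|\}$. Outside it, the integral of $|F_*|$ is at most $Ch^2e^{-\tau^2\Delta}$. Therefore

$$\int_{\mathbb R}\big|F1_{[-T,T]}-F_*\big|\le Ce^{-\tau^2\Delta}\big(x\tau\sqrt\Delta+x^2+I_T\big).$$

Subtract (13) from (11) with $v=0$. By (10),

$$2\pi e^{\tau^2/2}\big[P(S\ge\tau)-Q(\tau/\sigma)\big]\le b_T\int|F_*|+\Big(b_T+\frac1\tau\Big)\int\big|F1_{[-T,T]}-F_*\big|.$$

Here $b_T\le Ch$, and (2) gives $Q(\tau/\sigma)\le e^{-\tau^2\Delta}Q(\tau)$. Hence

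$$\frac{P(S\ge\tau)}{Q(\tau)}\le e^{-\tau^2\Delta}\Big[1+\frac{b_TH(\tau)}\sigma+C\big(x\tau\sqrt\Delta+x^2+I_T\big)\Big].$$

By (10) and $1/\sigma\le1+2\Delta$, the second term in the bracket is at most $\pi H(\tau)/T+C(x^2+x\tau\sqrt\Delta)$. Any term $Cx\tau\sqrt\Delta$ is at most $\tau^2\Delta/2+C^2x^2/2$. We conclude that

$$\frac{P(S\ge\tau)}{Q(\tau)}\le\exp\Big(-\frac{\tau^2\Delta}2+\frac{\pi H(\tau)}T+C(x^2+I_T)\Big). \tag{14}$$

If $\Delta>\lambda$, take $T=s_0/h$. Then $I_T=0$, and the exponent is at most $-\lambda/8+Cx+Cx^2\le Cx^2/\lambda$.

If $\Delta\le\lambda$, take $T=\pi/((1+\eta)h_0)\ge s_0/h$. The indices with $u_n\le h_0$ and $\delta_n(\tau u_n)\le\gamma$ have total squared weight at least $\beta-\Delta/\gamma\ge\beta/2$. Lemma 3.4 applies to each of them, so $e^{\tau^2\Delta}|F(s)|\le e^{-\lambda s^2}$ for $|s|\le T$. Thus

$$I_T\le\frac{h^2}{s_0^2}\int_{\mathbb R}s^2e^{-\lambda s^2}ds\le Cx^2\lambda^{-3/2}.$$

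In both situations (14) gives the lemma. □

### 3.3. Proof of the main theorem

Divide $\mathbf A$ by $\sqrt{\mu_1N}$ and $\mathbf V$ by $R$. In this normalized model $\mathbf A^T\mathbf A\succeq\mathbf I$, $|a_{ni}|\le\nu^{-1/2}$ and $v_n\in\mathcal S$. An outage means that some coordinate of $(\mathbf A^T\mathbf A)^{-1}\mathbf A^T\mathbf V$ exceeds $t$ in absolute value.

**Lemma 3.5.** *Let $w$ be a row of $(\mathbf A^T\mathbf A)^{-1}\mathbf A^T$ in the normalized model. Put $u=w/\|w\|_2$ and $\tau=t/\|w\|_2$. Then $\tau\ge t$, and for $0<\eta\le1$,*

$$\tau\|u\|_\infty\le\rho+\sqrt{\frac p\nu(\tau^2-t^2)},\qquad\sum_{|u_n|\le(1+\eta)\rho/\tau}u_n^2\ge\frac{\eta^2}{4\kappa}.$$

*Proof.* Write $w=\mathbf A\Gamma e_i$ with $\Gamma=(\mathbf A^T\mathbf A)^{-1}$. Then $g:=\|w\|_2^2=\Gamma_{ii}\le1$. Since $\Gamma^2\preceq\Gamma$, we have $\sum_{j\ne i}\Gamma_{ji}^2\le g-g^2$. Consequently

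$$\|w\|_\infty\le\nu^{-1/2}\big(g+\sqrt{pg(1-g)}\big).$$

Multiplying by $t/g$ gives the first inequality.

Next, $w^T\mathbf Ae_i=1$, so $\|u\|_1\ge\sqrt{\nu/g}=\tau/\rho$. Since $\|u\|_2=1$, the entries with $|u_n|>(1+\eta)\rho/\tau$ contribute at most $\tau/((1+\eta)\rho)$ to $\|u\|_1$. The others contribute at least $\eta\tau/(2\rho)\ge\eta\sqrt\nu/2$. There are at most $N=\kappa\nu$ of them, and Cauchy–Schwarz gives the second inequality. □

**Proof of part (a).** The condition $N>N(r,\varepsilon)$ says that

$$\nu>Bp,\qquad t^2>z^2+(2+\eta)\rho+B\rho^2.$$

Fix a coordinate and a sign, and let $S=\pm u^T\mathbf V$. Apply Lemmas 3.2 and 3.5 with $\eta/6$ in place of $\eta$, noting that $2(1+\eta/6)^2\le2+\eta$. Choose $C_1$ so that the coefficient of $x^2$ in Lemma 3.2 is at most $B/4$. Since $x^2\le2\rho^2+2(p/\nu)(\tau^2-t^2)$ and $k\ge1$,

$$P(S\ge\tau)\le Q(\tau)\exp\Big(\frac{k(\tau)}2\big[(2+\eta)\rho+B\rho^2+\tau^2-t^2\big]\Big).$$

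By (2), $Q(\tau)\le Q(z)e^{-k(\tau)(\tau^2-z^2)/2}$. The terms in $\tau^2$ cancel, leaving

$$P(S\ge\tau)\le Q(z)\exp\Big(\frac{k(\tau)}2\big[z^2+(2+\eta)\rho+B\rho^2-t^2\big]\Big)<Q(z).$$

A union bound over the $2p$ choices proves (1). □

**Proof of part (b).** Condition (4) says that $z^2\le t^2\le z^2+(L-\eta)\rho$. Put $\chi=c_1\eta\rho$, so that $\rho^2\le\chi$. No constant below depends on $c_1$, which we take sufficiently small.

*Step 1: the noise.* We choose a symmetric law in $\mathcal S$, with lattice span $d=L+O(\rho^2)$, such that $t^2\delta(\rho)\le\chi$.

If $L=2$, take random signs. Then $\delta(\rho)\le\rho^2/12$, and the requirement follows from $t^2\le2z^2$ and $z^2\rho\le c_1\eta$.

If $L=\sqrt3$, put mass $q/2$ at each of $\pm d$ and mass $1-q$ at zero. (Optimal sub-Gaussian parameters of three-point laws are studied in [17].) Define $d$ and $q$ by

$$\frac{d\rho}2\coth\frac{d\rho}2=\frac{\rho^2/2}{1-e^{-\rho^2/2}},\qquad q=\frac{e^{\rho^2/2}-1}{\cosh(d\rho)-1}.$$

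Taylor expansion gives $d^2=3+O(\rho^2)$ and $q=1/3+O(\rho^2)$. The two equations make $\rho$ a zero of multiplicity at least two of

$$e^{y^2/2}-M(y)=\sum_{j\ge1}\big((2j-1)!!-qd^{2j}\big)\frac{y^{2j}}{(2j)!}.$$

The sequence $(2j-1)!!/d^{2j}$ is log-convex, so the coefficients change sign at most twice. By Descartes' rule for power series, $\rho$ is exactly a double zero and is the only positive zero. The function is even and positive for large $y$, hence nonnegative. So the law belongs to $\mathcal S$, and $\delta(\rho)=0$.

*Step 2: the matrix.* For every sufficiently large multiple $m$ of 4, there are at least $m/4$ mutually orthogonal vectors in $\{\pm1\}^m$ [18, Theorem 1.1]. Here $\nu\ge1/(4\rho^2)$ is large and $p\le\nu/4$.

For a multiple $m\in[\nu,N]$ of 4, take $p$ such vectors as columns, divide by $\sqrt m$, and append $N-m$ zero rows. This is a normalized model with $\mathbf A^T\mathbf A=\mathbf I$. Each error coordinate $S_i$ has the law of $S=m^{-1/2}\sum_{n\le m}v_n$. It takes values in $\ell\mathbb Z$, where $\ell=d/\sqrt m$.

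We choose $m$ so that a lattice point lies just above $t$. Within $[\nu,2\nu]$, increasing $m$ by 4 increases $t/\ell$ by an amount in $[\rho/2,2\rho]$. Start at the first multiple of 4 that is at least $\nu$, and stop just before $t/\ell$ reaches the next larger integer. Then $m\le\nu+C/\rho=\nu(1+C\rho/t^2)$, so $m+4\le\min\{2\nu,N\}$. For this $m$ there is $\tau\in\ell\mathbb Z$ with

$$t<\tau\le t+2\rho\ell.$$

It follows that $\tau^2-t^2=O(\rho^2)$ and $x=\tau/\sqrt m=\rho+O(\rho^2/t^2)$. By (7), $\Delta=\delta(x)\le2\delta(\rho)+C(x-\rho)^2$. Hence $\tau^2\Delta+x^2=O(\chi)$.

*Step 3: one coordinate.* Fourier inversion on the lattice, followed by summation of a geometric series, gives

$$e^{\tau^2/2}P(S\ge\tau)=\frac1{2\pi}\int_{-\pi/\ell}^{\pi/\ell}\frac{\ell}{1-e^{-(\tau+is)\ell}}F(s)\,ds.$$

On this range $|(\tau+is)\ell|\le4$, so the kernel equals $(\tau+is)^{-1}+\ell/2+O((\tau+|s|)\ell^2)$.

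The tilted noise law gives mass at least $c$ to each of two adjacent lattice points. Thus $|M(x+iy)/M(x)|^2\le1-c(1-\cos(dy))$, and $|F(s)|\le e^{-cs^2}$ on the whole range of integration. Together with (9), this gives

$$\int_{\mathbb R}\big|F1_{[-\pi/\ell,\pi/\ell]}-e^{-s^2/2}\big|\,ds\le C(\tau^2\Delta+x^2)=O(\chi).$$

Using (13) with $\sigma=1$, we obtain

$$P(S\ge\tau)=Q(\tau)\Big(1+\frac{\ell H(\tau)}2+O(\chi)\Big).$$

Now $\ell H(\tau)=k(\tau)\,d\,x=k(\tau)L\rho+O(\rho^2)$, whereas

$$H(\tau)(\tau-z)=\frac{k(\tau)}2\big[\tau^2-z^2+(\tau-z)^2\big]\le\frac{k(\tau)}2(L-\eta)\rho+C\rho^2.$$

The lower bound in (2) and symmetry therefore give

$$P(|S_i|>t)\ge2Q(z)\big(1+\eta\rho/2-C\chi\big). \tag{15}$$

For $p=1$ and small $c_1$, this completes the proof.

*Step 4: pairs of coordinates.* Two distinct sign columns agree in exactly $m/2$ places. So $S_i=(U+W)/\sqrt2$ and $S_j=(U-W)/\sqrt2$, where $U$ and $W$ are independent normalized sums of $m/2$ noise variables. Apply Lemma 3.3 to $U$, conditionally on $W$, with threshold $\sqrt2t$, $h_0=\sqrt{2/m}$ and $\beta=1$. This gives

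$$P(|S_i|>t,\ |S_j|>t)=4P\big(U>\sqrt2t+|W|\big)\le CQ(\sqrt2t)\,Ee^{-\sqrt2t|W|}.$$

The noise variance is at least $1/2$, so the Berry–Esseen theorem gives $P(|W|\le y)\le C(y+m^{-1/2})$. As $t\le\sqrt m$, the last expectation is at most $C/t$. The pair probability is therefore at most $Ce^{-t^2}/t^2\le CQ(z)^2$.

By (15) and Bonferroni's inequality, the outage probability is at least

$$\varepsilon\big(1+\eta\rho/2-C\chi-C\varepsilon\big).$$

Since $\varepsilon\le\chi=c_1\eta\rho$, this exceeds $\varepsilon$ for small $c_1$. □

## 4. HIGH DIMENSIONAL AND RANDOM MATRIX EXTENSIONS

The condition $N>N_1$ excludes nearly square matrices. For these the Gaussian tail remains valid up to a factor independent of the dimension.

**Theorem 4.1 (Arbitrary dimension).** *Under A1–A5, for all $p\le N$ and $t\ge1/2$,*

$$P\big(\|\hat\theta^N-\theta_0\|_\infty>r\big)\le C\sqrt\kappa\,e^{12\rho^2}\,2pQ(t). \tag{16}$$

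*Consequently, for $\varepsilon\le1/2$, inequality (1) holds whenever*

$$N>\frac{R^2}{\mu_1r^2}\big(z^2+\log\kappa+C\big)+24\kappa.$$

*The factor $\sqrt\kappa$ has optimal order. For every large integer $J$, there is a model with $N=p$, $\kappa=t^2=J$ and $\rho\le J^{-2}$ whose outage probability is at least $c\sqrt\kappa\,2pQ(t)$.*

*Proof.* Lemma 3.5 with $\eta=1$ gives (6) with $\tau h_0=2\rho$ and $\beta=1/(4\kappa)$. Lemma 3.3 and a union bound prove (16). The sample size follows from (2).

For the example, let $\nu$ be a power of 4 in $[J^5,4J^5)$. The space $\mathbb R^\nu$ has $\nu/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm\nu^{-1/2}$ [19]. Let the columns of $\mathbf U$ consist of $J$ of these bases, so that $\mathbf U\mathbf U^T=J\mathbf I$.

Put $\mathbf A=\mathbf I-\mathbf U^T\mathbf U$, a square matrix of size $p=J\nu$. Its entries are bounded by $\nu^{-1/2}$, and its eigenvalues are $1$ and $1-J$. It is thus a normalized mixing matrix with $\kappa=J$. Its inverse $\mathbf I-\mathbf U^T\mathbf U/(J-1)$ has diagonal entries $(J-2)/(J-1)$.

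Take $t=\sqrt J$, $b=tJ/(J-2)$ and $q=e^{-b^2/2}$. Then $\rho=t/\sqrt\nu\le J^{-2}$ and $q\ge ce^{-t^2/2}$. Let each $v_n$ equal $\pm b$ with probability $q/2$ each, and zero otherwise. Since $qb^{2j}\le(2j/e)^j\le(2j-1)!!$, comparison of power series shows that $v_n\in\mathcal S$.

Condition on the absolute values of the noise. If $|v_i|=b$ for some $i$, symmetry shows that the $i$th error has absolute value at least $b(J-2)/(J-1)>t$ with probability at least $1/2$. For large $J$ we have $pq\le1$, so the outage probability is at least

$$\tfrac12\big(1-(1-q)^p\big)\ge pq/4\ge c\sqrt J\,2pQ(t).\qquad\square$$

In this example, choose $\varepsilon$ so that $z^2=J-1$. For fixed $\eta$ and large $J$ we have $N>N_2$, yet (1) fails. So $N_1$ cannot simply be deleted from Theorem 3.1.

A random mixing matrix is handled by conditioning, as in [1].

**Corollary 4.2 (Random mixing matrix).** *Assume A1 and A5. Let the rows $\mathbf a_n^T$ be i.i.d. and independent of the noise, with entries bounded by $\alpha$ and $E\mathbf a_n\mathbf a_n^T=\mathbf I$. Count a singular $\mathbf A^T\mathbf A$ as an outage. For $0<\omega<1$ and $0<\varepsilon\le1/2$, inequality (1) holds if*

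$$N>\max\Big\{N\big(r,(1-\omega)\varepsilon\big),\ \frac{2p\alpha^2}{\omega^2}\log\frac p{\omega\varepsilon}\Big\},$$

*where the first term is computed with $\mu_1=1-\omega$.*

*Proof.* The matrix Chernoff inequality [20] gives

$$P\big(\lambda_{\min}(\mathbf A^T\mathbf A)\le(1-\omega)N\big)\le pe^{-\omega^2N/(2p\alpha^2)}<\omega\varepsilon.$$

On the complementary event, apply Theorem 3.1(a) conditionally on $\mathbf A$. □

## 5. NUMERICAL ILLUSTRATION

For $p=8$ and $\varepsilon=0.05$, the coefficient of $R^2/(\mu_1r^2)$ is $z^2\approx7.48$ in (3), against $11.54$ in the Chernoff bound. As $r\to0$, the guaranteed sample size falls by about 35 percent.

To show the size of the second term, let $S$ be the normalized sum of $N=100$ random signs. The continuity correction is then $0.1$.

| $t$ | Exact $P(\lvert S\rvert\ge t)$ | Gaussian $2Q(t)$ | Corrected $2Q(t-0.1)$ | Chernoff $2e^{-t^2/2}$ |
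|---|---|---|---|---|
| 2 | 0.0569 | 0.0455 | 0.0574 | 0.271 |
| 3 | 0.00352 | 0.00270 | 0.00373 | 0.0222 |

The uncorrected Gaussian value is too small, and the Chernoff value is several times too large. The table illustrates only the two leading terms of (3) and says nothing about the size of $B$.

## 6. CONCLUSION

Under A1–A5 and the dimension condition $N>N_1$, sub-Gaussian noise costs at most $(2+\eta)\alpha R/(\mu_1r)+B\kappa$ samples beyond the Gaussian union bound value, for every $\varepsilon\le1/2$. The constant 2 is optimal in the regime of (5). Under the other conditions of that regime, the best constant for smaller outage probabilities lies between $\sqrt3$ and 2. Its exact value there, and good numerical values of $B$, remain open.
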